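Claude

*Autonomous unpublished manuscript*

UDC 519.85
MSC 47J20, 49J40, 65K15

# PERIOD FOUR FOR THE EXTRAGRADIENT ALGORITHM WITH THE CRITICAL STEP

**Abstract.** For a solvable variational inequality with a monotone $L$-Lipschitz operator in a Hilbert space, the extragradient algorithm with step exactly $1/L$ need not converge. We prove that it always satisfies $\|x_{n+4}-x_n\|\to0$, and that each of its cycles is a point or a square. The midpoints of the auxiliary points $y_n$ and $y_{n+2}$ have vanishing natural residual and, in finite dimension, converge to a solution. We give rates averaged over the iterations and show that a last-iterate rate, uniform in the starting point, is impossible in general.

**Keywords:** variational inequality, monotone operator, extragradient algorithm, descent property, critical step, periodic trajectory.

## 1. Introduction

Korpelevich's extragradient algorithm [1, 2] is a basic method for variational inequalities with a monotone $L$-Lipschitz operator. For solvable problems it converges weakly when the step $\lambda$ is smaller than $1/L$. Last-iterate estimates of the residual were found by Gorbunov, Loizou and Gidel [3] for equations, and by Cai, Oikonomou and Zheng [4] for constrained problems.

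Kovalenko and Goncharenko [5] base the analysis on a descent inequality that involves no solution of the problem:

$$W_{n+1}\le W_n-(1-\lambda^2L^2)\|y_n-x_{n+1}\|^2 .$$

The function $W_n$ is recalled below. The same inequality was obtained by Upadhyaya, Latafat and Giselsson [6].

At the critical step $\lambda=1/L$ the last term vanishes, and the rate estimates of [5, 6] become void. Convergence does fail there. For the operator $L\cdot I$ the iterates do not move, and for $L$ times a planar rotation through a right angle they run around a square. Nemirovski's argument [7] still applies to the average of the whole trajectory, but it does not describe the trajectory itself.

However, $W_n$ is still nonincreasing at the critical step. We therefore ask: *which motions can survive once the descent has stopped?* In particular, can nonlinearity or constraints produce other periods?

We show that the two linear examples account for every cycle. For any solvable monotone Lipschitz problem in a Hilbert space, $\|x_{n+4}-x_n\|\to0$ (Theorem 1). Every cycle is a point or a square, and the midpoint of $y_n$ and $y_{n+2}$ on it is the nearest solution (Theorem 2). Consequently, in finite dimension, averaging two points restores convergence on the closed range $0<\lambda\le1/L$ (Theorem 3). Theorems 4 and 5 concern rates. To our knowledge these results are new, even for nonlinear equations without constraints.

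The proof uses the operator at points that the algorithm never visits, and this is unavoidable. The monotonicity and Lipschitz inequalities among the iterates and a solution, on which performance estimation proofs such as [3] rest, admit false cycles of every period $k\ge5$ (Remark 2). Ryu, Taylor, Bergeling and Giselsson [8, Proposition 3] observed that these inequalities do not characterize monotone Lipschitz operators.

## 2. Preliminaries and problem statement

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We study the problem

$$\text{find } x\in C:\quad \langle Ax,q-x\rangle\ge0\quad\forall q\in C, \tag{1}$$

and the algorithm

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad x_0\in C. \tag{2}$$

The following conditions are assumed throughout:

- $A:C\to H$ is monotone and $L$-Lipschitz on $C$;
- the solution set $S$ of (1) is nonempty;
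- $0<\lambda\le1/L$.

By Minty's lemma, a point $p\in C$ lies in $S$ if and only if $\langle Aq,p-q\rangle\le0$ for all $q\in C$. In particular, $S$ is closed and convex.

Put $B=\lambda A$. For $p,q\in C$ define

$$m(p,q)=\langle Bp-Bq,p-q\rangle,\qquad g(p,q)=\|p-q\|^2-\|Bp-Bq\|^2 .$$

Both quantities lie in $[0,\|p-q\|^2]$. Let

$$a_n=x_n-y_n,\qquad b_n=x_n-x_{n+1},\qquad c_n=a_{n+1}-a_n,\qquad \beta_n=\|b_n\|^2,$$

$$\mu_n=a_n-Bx_n,\qquad \nu_n=b_n-By_n .$$

The two projections in (2) give

$$\langle\mu_n,y_n-q\rangle\ge0,\qquad\langle\nu_n,x_{n+1}-q\rangle\ge0\qquad\forall q\in C. \tag{3}$$

The Lyapunov function of [5, 6] is

$$W_n=\|b_n\|^2+\|a_n-b_n\|^2+2\langle Bx_n-By_n,b_n\rangle .$$

We need the classical Fejér inequality and the descent inequality of [5, 6], keeping the remainders that are usually discarded.

**Lemma 1.** *For all $n\ge 0$ and $q\in C$ we have $W_n\ge0$ and*

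$$\|x_n-q\|^2-\|x_{n+1}-q\|^2\ge2\langle By_n,y_n-q\rangle+g(x_n,y_n)+\|\mu_n-\nu_n\|^2, \tag{4}$$

$$W_n-W_{n+1}\ge2m(x_n,x_{n+1})+g(y_n,x_{n+1})+\|\nu_n-\mu_{n+1}\|^2. \tag{5}$$

*Proof.* Let $d=Bx_n-By_n=a_n-b_n-(\mu_n-\nu_n)$. By (3), the left side of (4) is at least

$$\|b_n\|^2+2\langle By_n,y_n-q\rangle+2\langle By_n,a_n-b_n\rangle .$$

Here $By_n=a_n-\mu_n-d$ and $\langle\mu_n,a_n-b_n\rangle\le0$. So (4) follows from the identity

$$\|b_n\|^2+2\langle a_n-d,a_n-b_n\rangle=\|a_n\|^2-\|d\|^2+\|a_n-b_n-d\|^2 .$$

For (5) we pass through the vector $r=Bx_{n+1}+\nu_n$, in the spirit of the tangent residual of [4]. Since $r=b_n+Bx_{n+1}-By_n$,

$$W_n-\|r\|^2=2m(x_n,x_{n+1})+g(y_n,x_{n+1}).$$

This shows that $W_n\ge0$. We also have $r=a_{n+1}+\nu_n-\mu_{n+1}$ and $W_{n+1}=\|a_{n+1}\|^2-2\langle\mu_{n+1}-\nu_{n+1},b_{n+1}\rangle$. Hence

$$\begin{aligned}\|r\|^2-W_{n+1}={}&\|\nu_n-\mu_{n+1}\|^2+2\langle\nu_n,x_{n+1}-y_{n+1}\rangle\\&+2\langle\mu_{n+1},y_{n+1}-x_{n+2}\rangle+2\langle\nu_{n+1},x_{n+2}-x_{n+1}\rangle .\end{aligned}$$

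The three inner products are nonnegative by (3). □

Fix $z=P_Sx_0$ and $D=\|x_0-z\|$. The case $D=0$ is trivial. Otherwise we replace $C$ by $C/D$ and $B$ by $x\mapsto B(Dx)/D$, so **in the proofs of the general results we take $D=1$**. Constants in $O(\cdot)$ are absolute.

Since $\langle By_n,y_n-z\rangle\ge m(y_n,z)$, inequality (4) gives $\|x_n-z\|\le1$. Moreover,

$$\|P_C(p-Bp)-z\|\le\|(p-z)-(Bp-Bz)\|\le\sqrt2\,\|p-z\|\qquad\forall p\in C. \tag{6}$$

Thus the convex hull of $z$ and all the points $x_n,y_n$ has diameter at most $3$. Set

$$\delta_n=m(y_n,z)+m(x_n,x_{n+1})+g(x_n,y_n)+g(y_n,x_{n+1})+\|\mu_n-\nu_n\|^2+\|\nu_n-\mu_{n+1}\|^2$$

and $\varepsilon_n=(\delta_n+\delta_{n+1}+\delta_{n+2})^{1/3}$. Summing (4) and (5), we get

$$\sum_{n\ge0}\varepsilon_n^3\le3(1+W_0)=O(1). \tag{7}$$

## 3. The period-four property for monotone variational inequalities

Our main tool compares three points. The first estimate in it is the usual argument that a nonexpansive map is affine on a segment whose length it preserves.

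**Lemma 2.** *Let $p,q,w\in C$ have mutual distances at most $d$, where $d>0$. For $t\in[0,1]$ put*

$$p_t=(1-t)p+tw,\qquad \ell=(1-t)Bp+tBw,\qquad e=Bp_t-\ell .$$

*Then $\|e\|^2\le t(1-t)g(p,w)$, and*

$$m(p_t,q)=(1-t)m(p,q)+t\,m(w,q)-t(1-t)m(p,w)+\langle e,p_t-q\rangle, \tag{8}$$

$$g(p_t,q)=(1-t)g(p,q)+t\,g(w,q)-t(1-t)g(p,w)-2\langle e,\ell-Bq\rangle-\|e\|^2. \tag{9}$$

*Furthermore,*

$$m(p,w)\le m(q,w)+3d^2\max\Big\{\big(m(p,q)/d^2\big)^{1/2},\ \big(g(p,w)/d^2\big)^{1/3}\Big\}. \tag{10}$$

*Proof.* Identities (8) and (9) follow by expansion. Since $B$ is nonexpansive,

$$\|e\|^2=(1-t)\|Bp_t-Bp\|^2+t\|Bp_t-Bw\|^2-t(1-t)\|Bp-Bw\|^2\le t(1-t)g(p,w).$$

As $m(p_t,q)\ge0$, identity (8) gives

$$m(p,w)-m(q,w)\le m(p,q)/t+td^2+d\sqrt{g(p,w)/t},\qquad 0<t\le1 .$$

Take $t$ equal to the maximum in (10). If this maximum is zero, let $t\to0$. □

**Conventions.** In the calculations below, a numerical subscript $j$ abbreviates $n+j$. We write $\approx$ for equality up to $O(\varepsilon_n)$.

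The vectors $\mu_0,\nu_0,\mu_1,\nu_1,\mu_2,\nu_2,\mu_3$ differ from one another by $O(\varepsilon_n^{3/2})$. Therefore, when $m$ or $g$ is evaluated at two of the points $x_0,y_0,\dots,y_2,x_3$, we may replace $Bx_j$ by $a_j$ and $By_j$ by $b_j$ at a cost $O(\varepsilon_n)$. We do this without further comment.

**Lemma 3.** *For $j=0,1$,*

$$\langle b_j,c_j\rangle\approx0,\qquad\|c_j\|^2\approx\beta_j,\qquad m(x_j,y_j)\approx m(x_{j+1},y_j), \tag{11}$$

$$\langle a_j,b_j\rangle\approx\langle a_{j+1},b_j\rangle\approx\langle a_{j+1},c_j\rangle\approx-\langle a_j,c_j\rangle\approx\beta_j/2. \tag{12}$$

*In addition,*

$$\langle b_0,b_1\rangle\approx0,\qquad\langle b_0,c_1\rangle+\langle b_1,c_0\rangle\approx0,\qquad m(x_0,x_2)\approx0,\qquad g(y_0,x_2)\approx0. \tag{13}$$

*Proof.* The quantities $m(x_j,x_{j+1})$, $g(x_j,y_j)$ and $g(y_j,x_{j+1})$ are $O(\varepsilon_n^3)$. Hence $\langle b_j,c_j\rangle\approx0$ and

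$$\|a_j\|^2\approx\|a_j-b_j\|^2\approx\|a_{j+1}-b_j\|^2 .$$

It follows that

$$\langle a_j,b_j\rangle\approx\langle a_{j+1},b_j\rangle\approx\beta_j/2,\qquad\|a_{j+1}\|^2\approx\|a_j\|^2,\qquad\langle a_{j+1},c_j\rangle\approx-\langle a_j,c_j\rangle\approx\|c_j\|^2/2 .$$

Apply (10) with $w=y_j$ and $\{p,q\}=\{x_j,x_{j+1}\}$, in both orders. This gives $m(x_j,y_j)\approx m(x_{j+1},y_j)$. On the other hand,

$$m(x_j,y_j)\approx\langle a_j-b_j,a_j\rangle\approx\|a_j\|^2-\beta_j/2,$$

$$m(x_{j+1},y_j)\approx\langle a_{j+1}-b_j,a_j-b_j\rangle\approx\|a_j\|^2-\|c_j\|^2/2 .$$

So $\|c_j\|^2\approx\beta_j$, and (11), (12) are proved.

Next, by (11) and (12),

$$m(x_0,y_1)-m(x_1,y_1)\approx\langle a_1-b_1-c_0,a_1+b_0\rangle-\langle a_1-b_1,a_1\rangle\approx-\langle b_0,b_1\rangle .$$

Inequality (10) with $(p,q,w)=(x_1,x_0,y_1)$ therefore yields $\langle b_0,b_1\rangle\le O(\varepsilon_n)$. We also have

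$$m(x_0,x_2)\approx-\langle c_0+c_1,b_0+b_1\rangle\approx-\langle b_0,c_1\rangle-\langle b_1,c_0\rangle,$$

$$g(y_0,x_2)\approx\|a_0-b_0-b_1\|^2-\|a_1-b_0+c_1\|^2\approx2\big(\langle b_0,b_1\rangle+\langle b_0,c_1\rangle+\langle b_1,c_0\rangle\big).$$

Thus $m(x_0,x_2)+\frac12g(y_0,x_2)\approx\langle b_0,b_1\rangle\le O(\varepsilon_n)$. Both terms on the left are nonnegative, and (13) follows. □

We now let $n\to\infty$ and write $\doteq$ when the difference of the two sides tends to zero. By (7), relations (11)–(13) hold in this sense, with any fixed shift of the indices. By (13) and (10), applied in both orders,

$$m(x_0,y_0)\doteq m(x_2,y_0). \tag{14}$$

**Step 1: $g(x_0,x_2)\to0$.** Fix $t\in(0,1)$ and put

$$p=(1-t)x_0+tx_2,\qquad\ell=(1-t)Bx_0+tBx_2,\qquad e=Bp-\ell .$$

Then $\|e\|\le\|Bp-Bx_0\|+\|Bx_0-\ell\|\le6t$. We bound two components of $e$ from below.

First, $m(x_0,x_2)=m(x_0,p)/t+m(p,x_2)/(1-t)$, so $m(x_0,p)\to0$. Inequality (10) for the triple $(x_0,p,y_0)$ gives $m(x_0,y_0)\le m(p,y_0)+o(1)$. By (8), (13) and (14),

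$$m(p,y_0)\doteq m(x_0,y_0)+\langle e,p-y_0\rangle .$$

Hence $\liminf\langle e,p-y_0\rangle\ge0$.

Second, we use Minty's device. For $\theta\in(0,1)$ let $q=p+\theta(x_1-p)\in C$. Then

$$\begin{aligned}0\le(1-t)m(x_0,q)+t\,m(x_2,q)&=t(1-t)m(x_0,x_2)+\langle Bq-\ell,q-p\rangle\\&\le o(1)+\theta\langle e,x_1-p\rangle+9\theta^2 .\end{aligned}$$

Since $\theta$ is arbitrary, $\liminf\langle e,x_1-p\rangle\ge0$.

Add the two bounds and use $x_1-y_0=Bx_0-By_0+\mu_0-\nu_0$. We obtain $\liminf\langle e,Bx_0-By_0\rangle\ge0$. Because $\ell-By_0=Bx_0-By_0+t(Bx_2-Bx_0)$, this implies

$$\liminf\langle e,\ell-By_0\rangle\ge-18t^2 .$$

Now (9), together with $g(x_0,y_0)\to0$ and $g(x_2,y_0)\to0$, gives

$$0\le g(p,y_0)\le-t(1-t)g(x_0,x_2)+36t^2+o(1).$$

Thus $\limsup g(x_0,x_2)\le36t/(1-t)$, and we let $t\to0$.

Since $g(x_0,x_2)\doteq\|b_0+b_1\|^2-\|c_0+c_1\|^2\doteq-2\langle c_0,c_1\rangle$, we have shown that

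$$\langle c_0,c_1\rangle\to0. \tag{15}$$

**Step 2: the squared step lengths are asymptotically convex.** By (11) and (14), $m(x_2,y_0)\doteq m(x_1,y_0)$. Expanding with the help of (11)–(13) and (15), we find

$$0\doteq m(x_2,y_0)-m(x_1,y_0)\doteq\langle c_1,a_1-c_0-b_0-b_1\rangle-\langle a_1-b_0,b_1\rangle\doteq-\beta_1-\langle b_0,c_1\rangle .$$

Together with (13), this gives

$$\langle b_1,c_0\rangle\doteq-\langle b_0,c_1\rangle\doteq\beta_1. \tag{16}$$

Similarly,

$$\begin{aligned}m(x_0,y_2)-m(x_2,y_2)&\doteq\langle a_2-b_2,b_0+b_1\rangle-\langle c_0+c_1,a_2\rangle+m(x_0,x_2)\\&\doteq\langle c_1,b_0-c_0\rangle-\langle b_2,b_0+b_1\rangle\\&\doteq-\beta_1-\langle b_0,b_2\rangle .\end{aligned}$$

By (10) for the triple $(x_2,x_0,y_2)$, the left side is at least $-o(1)$. Restoring the full indices, we arrive at

$$\|b_n+b_{n+2}\|^2\le\beta_n-2\beta_{n+1}+\beta_{n+2}+o(1). \tag{17}$$

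**Step 3: conclusion.** Put $\Delta_n=\beta_{n+1}-\beta_n$. By (17), $\liminf(\Delta_{n+1}-\Delta_n)\ge0$. Hence, for every fixed $k\ge 1$,

$$\beta_n-\beta_{n-k}-o(1)\le k\Delta_n\le\beta_{n+k}-\beta_n+o(1).$$

Since $0\le\beta_n\le4$, we get $\limsup|\Delta_n|\le4/k$, and so $\Delta_n\to0$. Now (17) gives $b_n+b_{n+2}\to0$. By (11) and (16),

$$\|b_{n+1}-c_n\|^2\doteq\beta_n-\beta_{n+1}\to0. \tag{18}$$

Denote

$$s_n=b_n+b_{n+2}=x_n-x_{n+1}+x_{n+2}-x_{n+3}.$$

Then $x_n-x_{n+4}=s_n+s_{n+1}$, and $\|y_n-y_{n+4}\|\le2\|x_n-x_{n+4}\|$. We have proved the main result.

**Theorem 1 (period-four property).** *Let $C\subseteq H$ be nonempty, closed and convex, let $A:C\to H$ be monotone and $L$-Lipschitz, and let $S\ne\emptyset$. For $0<\lambda\le1/L$, every trajectory of (2) satisfies*

$$\|x_n-x_{n+1}+x_{n+2}-x_{n+3}\|\to0,\qquad\|x_{n+4}-x_n\|\to0,\qquad\|y_{n+4}-y_n\|\to0 .$$

*Consecutive steps become orthogonal and equal in length: $\langle b_n,b_{n+1}\rangle\to0$ and $\|b_{n+1}\|^2-\|b_n\|^2\to0$.*

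**Remark 1.** For $\lambda<1/L$ the steps themselves tend to zero, so the content of Theorem 1 is the case $\lambda=1/L$. The range cannot be enlarged. If $H=C=\mathbb C$ and $Bx=i\omega x$, then

$$x_{n+1}=\tau x_n,\qquad\tau=1-i\omega-\omega^2,\qquad|\tau|^2=1-\omega^2+\omega^4. \tag{19}$$

For $\omega>1$ and $x_0\ne0$, the vectors $s_n$ grow exponentially.

Theorem 1 leads to a complete description of the cycles. In its statement and proof, the indices are not abbreviated.

**Theorem 2.** *Under the conditions of Theorem 1, every periodic trajectory of (2) has the form*

$$x_n=\hat z+u+v_n,\qquad y_n=\hat z+v_n+v_{n+1},\qquad v_{n+2}=-v_n, \tag{20}$$

*where $u,v_0,v_1$ are pairwise orthogonal and $\|v_0\|=\|v_1\|$. Moreover,*

$$\hat z=\tfrac12(y_n+y_{n+2})=P_Sx_n\qquad\text{for all } n .$$

*In particular, the least period is $1$ or $4$. Conversely, every configuration (20) of this kind is a trajectory for $\lambda=1/L$, $C=H$ and some affine monotone $L$-Lipschitz operator.*

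*Proof.* A periodic sequence that tends to zero is identically zero. So $\delta_n=0$, and (11)–(13) are equalities. By Theorem 1 and (18), $b_{n+2}=-b_n$, $c_n=b_{n+1}$, and $\beta_n$ is constant.

We have $y_n-y_{n+1}=b_n+c_n=b_{n+1}-b_{n+2}$. Hence the point

$$\hat z=y_n-b_{n+1}=x_n-a_{n+1}$$

does not depend on $n$, and it equals $\frac12(y_n+y_{n+2})$.

Put $v_n=\frac12(b_n+b_{n+1})$. Then $v_n+v_{n+1}=b_{n+1}$ and $v_n-v_{n+1}=b_n$. So the vector $u=x_n-\hat z-v_n=a_{n+1}-v_n$ is constant, and (20) holds. By (12) and (13), $\langle u,b_n\rangle=0$ for all $n$. As $b_0,b_1$ are orthogonal and of equal length, so are $v_0,v_1$.

Sum (4) over four consecutive indices and use monotonicity. This gives $\langle Bq,\hat z-q\rangle\le0$ for all $q\in C$, so $\hat z\in S$.

Let $z'\in S$ be arbitrary. Periodicity and (4) force $m(y_{n+1},z')=0$. Inequality (10) for the triple $(y_{n+1},z',x_{n+1})$ gives

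$$m(y_{n+1},x_{n+1})\le m(z',x_{n+1})\le\langle Bx_{n+1},x_{n+1}-z'\rangle\le\langle a_{n+1},x_{n+1}-z'\rangle .$$

The last step uses $Bx_{n+1}=a_{n+1}-\nu_n$ and (3). By (12), the left side equals

$$\langle a_{n+1}-b_{n+1},a_{n+1}\rangle=\langle a_{n+1}-b_n,a_{n+1}\rangle=\langle x_{n+1}-\hat z,a_{n+1}\rangle .$$

Since $a_{n+1}=x_n-\hat z$, we obtain $\langle x_n-\hat z,\hat z-z'\rangle\ge0$. Thus $\hat z=P_Sx_n$.

For the converse take $Bx=Q(x-\hat z)$, where $Qu=u$, $Qv_0=-v_1$, $Qv_1=v_0$, and $Q$ vanishes on $\{u,v_0,v_1\}^\perp$. This operator is monotone and nonexpansive, and (20) satisfies (2). □

**Remark 2.** Fix an integer $k\ge5$ and let $\phi=\pi/k$. In $\mathbb R\times\mathbb C$ prescribe $B0=0$ and

$$x_n=\big(2,\ \cos\phi\,e^{i(2n-1)\phi}\big),\qquad Bx_n=\big(2,\ -i\sin\phi\,e^{i(2n-1)\phi}\big),$$

$$y_n=\big(0,\ e^{2in\phi}\big),\qquad By_n=\big(0,\ -i\sin2\phi\,e^{2in\phi}\big).$$

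These data satisfy (2) without constraints and have least period $k$. They also satisfy $m\ge0$ and $g\ge0$ for every pair of the listed points. Indeed, on each of the sets $\{0\}\cup\{x_n\}$ and $\{0\}\cup\{y_n\}$, the map $B$ agrees with a monotone linear contraction. For mixed pairs, $m(x_j,y_n)\ge4-2\cdot2=0$ and

$$g(x_j,y_n)=2\cos2\phi\,\cos\phi\,\big(\cos\phi-\cos((2j-2n-1)\phi)\big)\ge0 .$$

So Theorems 1 and 2 cannot be deduced from the pairwise inequalities at the iterates and a solution alone.

## 4. Convergence of the two-point average

Theorem 2 suggests using the feasible point

$$z_n=\tfrac12(y_n+y_{n+2})$$

as the output of the algorithm. Put $\varphi_n=\|x_n-z\|^2-\|x_{n+1}-z\|^2$. Then $\varphi_n\ge0$ and $\sum_n\varphi_n\le D^2$. For $q\in C$, monotonicity and (4) give

$$2\langle Bq,y_n-q\rangle\le\varphi_n+2\langle b_n,z-q\rangle .$$

Adding this inequality for the indices $n$ and $n+2$, we get

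$$\lambda\langle Aq,z_n-q\rangle\le\tfrac14(\varphi_n+\varphi_{n+2})+\tfrac12\|s_n\|\,\|q-z\|\qquad\forall q\in C. \tag{21}$$

**Theorem 3.** *Under the conditions of Theorem 1,*

$$\|z_n-P_C(z_n-\lambda Az_n)\|\to0,$$

*and every weak cluster point of the bounded sequence $(z_n)$ belongs to $S$. If $H$ is finite-dimensional, then $z_n$ converges to the solution $z^*=\lim P_Sx_n$, and every cluster point of $(x_n)$ lies on a cycle (20) with $\hat z=z^*$.*

*Proof.* By Theorem 1, the right side of (21) tends to zero uniformly for $q$ in bounded sets. Minty's lemma gives the claim about weak cluster points.

Let $\rho_n=z_n-P_C(z_n-Bz_n)$ and $q_n=z_n-\rho_n/2\in C$. The sequence $(q_n)$ is bounded by (6). The projection inequality gives $\langle Bz_n,\rho_n\rangle\ge\|\rho_n\|^2$. Since $B$ is nonexpansive, $\langle Bq_n,z_n-q_n\rangle\ge\|\rho_n\|^2/4$. So (21) implies $\rho_n\to0$.

The sequence $(x_n)$ is Fejér monotone with respect to the closed convex set $S$. Therefore $P_Sx_n$ converges strongly to some $z^*\in S$ [9, Proposition 5.7].

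Suppose that $\dim H<\infty$ and $x_{n_k}\to\hat x$. The iteration map is continuous, so by Theorem 1 the trajectory starting at $\hat x$ returns to $\hat x$ after four steps. By continuity and Theorem 2, $z_{n_k}\to P_S\hat x=z^*$. Every subsequence of $(x_n)$ has a convergent subsequence, so $z_n\to z^*$. □

We turn to rates. For bounded $C$, write $\operatorname{gap}(p)=\sup_{q\in C}\langle Aq,p-q\rangle$.

**Theorem 4.** *There is an absolute constant $K$ such that, under the conditions of Theorem 1, for all $N\ge1$,*

$$\frac1N\sum_{n<N}\|s_n\|^2\le\frac{KD^2}{N^{\alpha}} .$$

*Here $\alpha=1/6$ in general, and $\alpha=1$ if $A$ is affine, monotone and $L$-Lipschitz on all of $H$. If $C$ is bounded, then also*

$$\min_{n<N}\operatorname{gap}(z_n)\le\frac{KD\operatorname{diam}C}{\lambda N^{\alpha/2}} .$$

*Proof.* The second estimate follows from the first by averaging (21) and using $D\le\operatorname{diam}C$. For the first we return to the abbreviated indices.

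*General case.* Put $h_n=\|b_1-c_0\|^2$. Lemma 3 gives $\|b_0+c_1\|^2\approx h_n$. Since $s_n=(b_0+c_1)+(b_2-c_1)$,

$$\|s_n\|^2\le2h_n+2h_{n+1}+O(\varepsilon_n).$$

From $y_0-y_1=b_0+c_0$ and Lemma 3 we get

$$g(y_0,y_1)\approx\beta_0-\beta_1,\qquad m(y_0,y_1)\approx\beta_0-\langle b_1,c_0\rangle,\qquad h_n\approx2m(y_0,y_1)-g(y_0,y_1).$$

Lemma 2, with $(p,q,w)=(y_0,z,y_1)$ and $t=1/2$ in (8), yields

$$m(y_0,y_1)\le2m(y_0,z)+2m(y_1,z)+6\,g(y_0,y_1)^{1/2}.$$

Hence $h_n=O\big(\varepsilon_n+g(y_n,y_{n+1})^{1/2}\big)$.

By (7) and Hölder's inequality, $\sum_{n\le N}\varepsilon_n=O(N^{2/3})$. Telescoping then gives $\sum_{n\le N}g(y_n,y_{n+1})=O(N^{2/3})$. By the Cauchy–Schwarz inequality, $\sum_{n\le N}h_n=O(N^{5/6})$, as required.

*Affine case.* Let $Q$ be the linear part of $B$. The operators $M=Q+Q^*$ and $G=I-Q^*Q$ are positive semidefinite, with norms at most $2$. Denote their seminorms by $|\cdot|_M$ and $|\cdot|_G$, and put $\sigma=\varepsilon_n^{3/2}$. For $j=0,1,2$, the definition of $\delta_n$ shows that $|a_j|_G$, $|a_j-b_j|_G$ and $|b_j|_M$ are $O(\sigma)$, and that

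$$b_j=(I-Q)a_j+O(\sigma),\qquad c_j=-Qb_j+O(\sigma).$$

Let $j\in\{0,1\}$. Then $|b_j|_G$ and $|c_j|_G$ are $O(\sigma)$, and hence so is $|Qb_j|_G$. It follows that

$$|Qb_j|_M^2=|b_j|_M^2-2\langle GQb_j,b_j\rangle=O(\sigma^2).$$

The identity $Q^2+I=MQ+G$ now gives $Q^2b_j=-b_j+O(\sigma)$. Therefore

$$b_{j+1}=b_j+(I-Q)c_j+O(\sigma)=(I-Q+Q^2)b_j+O(\sigma)=-Qb_j+O(\sigma).$$

Thus $b_2=Q^2b_0+O(\sigma)=-b_0+O(\sigma)$. This means $\|s_n\|^2=O(\varepsilon_n^3)$, and (7) completes the proof. □

**Remark 3.** The exponent $\alpha=1$ in the bound for $s_n$ is optimal. In (19) take $\omega^2=1/(2N)$. Then $s_n=(1-\tau)(1+\tau^2)\tau^nx_0$, and $\|s_n\|^2\ge D^2/(16N)$ for every $n<N$. We do not claim that $1/6$ is optimal.

For $\lambda<1/L$, the estimates of [3–6] hold at the last iterate. At the critical step, the minimum in Theorem 4 cannot in general be replaced by the last term, whatever rate is allowed.

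**Theorem 5.** *There are a compact convex set $C\subset\mathbb R^3$ and a polynomial operator $A$, strongly monotone and $1$-Lipschitz on $C$, such that for $\lambda=1$*

$$\limsup_{N\to\infty}\ \sup_{x_0\in C}\operatorname{gap}(z_N)>0 .$$

*Proof.* In $\mathbb R\times\mathbb C$ let $C=[0,1]\times\{|\xi|\le\rho\}$, with $0<\rho\le1/5$, and

$$A(t,\xi)=\Big(t-\tfrac14t|\xi|^2,\ \kappa(t)\xi\Big),\qquad\kappa(t)=\tfrac1{100}+\tfrac i{10}(1-2t).$$

The derivative of $A$ maps $(\sigma,h)$ to

$$\big(\sigma-E,\ \kappa(t)h-\tfrac i5\sigma\xi\big),\qquad E=\tfrac14\sigma|\xi|^2+\tfrac12t\operatorname{Re}(\bar\xi h).$$

At $\xi=0$ its quadratic form is $\sigma^2+|h|^2/100$. So $A$ is strongly monotone on $C$ for small $\rho$, and $S=\{0\}$.

Put $X=|\sigma||\xi|$ and $Y=|h|$. Both $|E|$ and the modulus of the second component are at most $(X+Y)/5$. Also $-2\sigma E\le-X^2/2+XY$. Hence the squared norm of the image is at most

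$$\sigma^2+Y^2-\big(\tfrac12X^2-XY+Y^2\big)+\tfrac2{25}(X+Y)^2\le\sigma^2+Y^2,$$

because $\frac12X^2-XY+Y^2-\frac1{10}(X+Y)^2=\frac1{10}(2X-3Y)^2$. Thus $A$ is $1$-Lipschitz on $C$.

The point $(1,0)$ is a fixed point of (2). For $x_n=(t_n,\xi_n)\in C$ near it, both projections are inactive, and

$$y_n=\big(\tfrac14t_n|\xi_n|^2,\ (1-\kappa(t_n))\xi_n\big),\qquad0\le t_n-t_{n+1}\le|\xi_n|^2 .$$

As $x_n\to(1,0)$ with $\xi_n\neq0$, the ratio $\xi_{n+1}/\xi_n$ tends to

$$\tau_*=1-\kappa(0)+\kappa(0)\kappa(1)=1.0001-0.1i .$$

The ratio of the second component of $z_n$ to $\xi_n$ tends to $\frac12(1-\kappa(1))(1+\tau_*^2)$, whose modulus exceeds $1/2$.

So there are $\eta>0$ and $\gamma>1$ such that, whenever $x_n$ lies in $U=[1-\eta,1]\times\{|\xi|\le\eta\}$, the formulas above hold and

$$\gamma|\xi_n|\le|\xi_{n+1}|\le2|\xi_n|,\qquad\|z_n\|\ge|\xi_n|/2 .$$

Choose $r\in(0,\eta]$ with $r^2\le\eta(1-\gamma^{-2})$. Start from $(1,\xi_0)$ with $0<|\xi_0|\le r/2$. As long as the trajectory has remained in $U$ with $|\xi_n|\le r$, we have

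$$1-t_{n+1}\le\sum_{k\le n}|\xi_k|^2\le\eta .$$

It therefore stays in $U$ up to and including the first index $N$ with $|\xi_N|>r/2$, and this index is finite. Then $\|z_N\|\ge r/4$, while $N\to\infty$ as $\xi_0\to0$. Finally, $\operatorname{gap}(z_N)\ge\langle A(z_N/2),z_N/2\rangle$, which is bounded away from zero by strong monotonicity. □

## 5. Conclusions

The descent inequality of [5, 6] continues to control the extragradient algorithm at the step $1/L$, where its usual decrement disappears. For solvable monotone Lipschitz variational inequalities in Hilbert spaces, its remainders and those of the Fejér inequality force $\|x_{n+4}-x_n\|\to0$. Neither nonlinearity nor constraints create cycles beyond those of affine equations. In finite dimension, the two-point average $\frac12(y_n+y_{n+2})$ converges to a solution for every $0<\lambda\le1/L$.

Three questions remain open here:

- Does each trajectory approach a single cycle, rather than a family of cycles?
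- Does $(z_n)$ converge weakly in infinite dimension? Theorem 3 gives this when the solution is unique.
- What is the best exponent in Theorem 4 for nonlinear operators?
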